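# Strong, Medium and Weak Accuracy of Moore Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giantamidis and Tripakis score a learned Moore machine by three notions of accuracy, called strong, medium and weak. We ask how far apart these can be on random tests of length $L$ whose input symbols are independent and identically distributed. Suppose the two machines have $n_1$ and $n_2$ states and together use $o$ outputs, and put $N=n_1+n_2-o$. We prove that: (1) the strong error is at most $N+1$ times the medium error; (2) for reversible machines, the medium error is at most $N+1$ times the weak error; and (3) passing from length $L\ge N$ to length $T\ge L$ multiplies each error by at most $\binom TN/\binom LN$. All three factors are exactly optimal. The main tool is a probabilistic form of Moore's theorem: the first time $\tau$ at which the machines disagree satisfies $t\Pr[\tau=t]\le N\Pr[\tau\le t]$. We also derive consequences for learning from traces.

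## 1 Introduction

A model learned from data is rarely exactly right, so it is judged by its score on a test set. For models with sequential outputs, this requires two choices: how much credit to give to a partly correct output, and how long the tests should be.

In their study of learning Moore machines from traces, Giantamidis and Tripakis [4] propose three ways of giving credit. *Strong* accuracy rewards only a completely correct output word. *Medium* accuracy rewards the longest correct prefix, and *weak* accuracy rewards every correct symbol. The last two are meant to recognize machines that are nearly right. The test words in [4] are twice as long as the longest training word.

In this paper we ask how much these choices can matter. For an arbitrary predictor they matter a great deal. One that always errs on just the last symbol has strong error $1$ and medium error $1/(L+1)$. A small machine, however, has no accurate clock. How well can it postpone its mistakes?

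Moore's theorem [7] gives a qualitative answer: inequivalent machines differ on *some* word of length at most $N$. That word may be far less likely than the words responsible for most errors, so the theorem does not compare error probabilities. We give the exact quantitative answer, in four parts.

1. We prove that $t\Pr[\tau=t]\le N\Pr[\tau\le t]$ for every distribution of input symbols (Theorem 1).
2. We find the optimal constants relating strong to medium error, and medium to weak error (Theorems 2, 3 and 5).
3. We find the optimal constant relating two test lengths. It is the same for all three notions, and it governs the number of training traces needed (Theorems 4–6).
4. For long uniform inputs over a fixed alphabet, we show that doubling the length has a subexponential effect, and we determine the exponent up to a factor $(\log\log L)^2$ (Theorem 7).

## 2 Related Work

The closest results concern hitting times of Markov chains with $m$ states. Norris, Peres and Zhai [8] prove $\Pr[\tau=t]\le m/t$. In continuous time, the steepest increase property of O'Cinneide [9] and Yao [12] says that the density $f$ of an absorption time with $m$ transient states has $f(t)/t^{m-1}$ nonincreasing.

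These results apply to two machines through their synchronous product, where $m$ can be of order $n_1n_2$. Theorem 1 replaces the product by the sum. It also applies to the first acceptance time of an NFA, where it replaces $2^n$ by $n$. We borrow from [8] the idea of averaging over the point at which a run is split. Our extremal examples are versions of the pure-birth chain used there.

Tracking a spanning forest of state pairs, or a basis of reachable vectors, is classical in equivalence testing [6,10,11]. The new step is to treat the times at which the basis grows as stopping times, and to count disagreements against them without loss (Lemma 1).

Chen, Ma and Li [3] show that a DFA is determined by *all* words of length at most $2n-2$, as a guarantee of length generalization. This corresponds to the zero-error case of Theorem 4. Henry, Rizvi-Martel and Hahn [5] give probabilistic guarantees using partially ordered DFAs, at lengths where the run has probably been absorbed. We need no such structure. To our knowledge, the three notions of [4] have not been compared quantitatively before.

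## 3 Preliminaries

### 3.1 Machines and random inputs

Let $M_1,M_2$ be complete deterministic Moore machines with input alphabet $I$ and disjoint state sets of sizes $n_1,n_2$. Let $Q$ be the union of the state sets, with transition function $\delta$ and output function $\lambda:Q\to O$. Put $o=|\lambda(Q)|$.

Both machines read a random word $u=u_1u_2\cdots$ whose letters are independent and identically distributed. We write $u(s,t]=u_{s+1}\cdots u_t$. Let $(p_t,q_t)$ be the pair of states reached on $u(0,t]$. Time $t$ is a *mismatch* if $\lambda(p_t)\ne\lambda(q_t)$. The first mismatch is $\tau\in\{0,1,\dots,\infty\}$.

We often use *splicing*: if $\sigma$ is a stopping time of $u$, then replacing the letters after $\sigma$ by an independent copy $v$ of $u$ preserves the distribution of the word.

### 3.2 Accuracy evaluation policies

The *error* under a policy of [4] is one minus the expected accuracy. With $w(t)=\Pr[t\text{ is a mismatch}]$, the three errors at input length $L$ are

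$$\mathsf{str}(L)=\Pr[\tau\le L],\qquad \mathsf{med}(L)=\frac1{L+1}\sum_{t=0}^L\mathsf{str}(t),\qquad \mathsf{wk}(L)=\frac1{L+1}\sum_{t=0}^Lw(t).$$

Directly from the definitions,

$$\mathsf{wk}(L)\le\mathsf{med}(L)\le\mathsf{str}(L)\le(L+1)\,\mathsf{wk}(L).\tag{1}$$

### 3.3 Linear comparators

**Definition 1.** A *comparator of rank $N$* consists of a finite-dimensional vector space, an initial vector $x_0$, a linear map $x\mapsto x\cdot a$ for each $a\in I$, and a subspace $Z$ of dimension $N$. Put $x_t=x_0\cdot u(0,t]$. Time $t$ is a mismatch if $x_t\notin Z$. The comparator is *reversible* if all its maps are invertible.

The time $\tau$ and the three errors are defined as before.

Two Moore machines give a comparator in $\mathbb Q^Q$. Take $\mathbf 1_p\cdot a=\mathbf 1_{\delta(p,a)}$, $x_0=\mathbf 1_{p_0}-\mathbf 1_{q_0}$, and

$$Z=\Big\{x:\ \sum_{p:\,\lambda(p)=y}x(p)=0\ \text{ for all }y\in O\Big\}.$$

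It has the same mismatches as the machines, and its rank is $N=n_1+n_2-o$. It is reversible if both machines are, that is, if every input symbol permutes their states.

The results of Sections 4 and 5.2 hold for all comparators, so they also cover the following cases.

- **Products of DFAs.** Let $|O|=2^b$, and let $M_2$ be a product of DFAs of sizes $m_1,\dots,m_b$, one per output bit, as in the PRPNI algorithm of [4]. Take the direct sum of the state vectors of $M_1$ and the DFAs. Agreement on each bit is a linear condition, so $N\le n_1+\sum_i m_i$, although $M_2$ may have $\prod_i m_i$ states.
- **NFAs.** Let $x_t$ count the runs ending in each state, and let $Z$ consist of the vectors vanishing on accepting states. Then $\tau$ is the length of the first accepted prefix, and $N$ is the number of non-accepting states.
- **Correlated inputs.** Suppose the inputs come from an $m$-state source driven by i.i.d. symbols. Compose each machine with the source, and append the source state to its output. The rank becomes $m(n_1+n_2-o)$.

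## 4 Fresh and stale times

Fix a comparator of rank $N$.

**Definition 2.** Time $s$ is *fresh* if $x_s\in Z$ and $x_s\notin\operatorname{span}\{x_r: r<s,\ x_r\in Z\}$. For an integer $B\ge0$, time $s$ is *$B$-stale* if $s<\tau$ and $x_s\in\operatorname{span}\{x_r:r\le s-B\}$. We write $Y_B$ for the number of $B$-stale times.

For example, suppose two machines have visited $(p,q)$, $(p',q)$ and $(p',q')$ without a mismatch. A first visit to $(p,q')$ is then not fresh. Any word that separates this pair also separates one of the earlier three.

There are at most $N$ fresh times. The $i$-th one, $\sigma_i$, is a stopping time, where $\sigma_i=\infty$ if it does not exist. Every $x_s\in Z$ is a linear combination of the vectors at fresh times $\sigma\le s$. Notice also that $Y_0=\tau$. The case $B>0$ is needed only in Section 6.

**Lemma 1.** For all $t\ge1$ and $B\ge0$,
$$\mathbb E\big[Y_B\mathbf 1_{\tau=t}\big]\le N\Pr[\tau\le t-B].$$

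*Proof.* Let $v$ be an independent copy of $u$. For a vector $x$, let $h(x)$ be the least $j\ge0$ with $x\cdot v(0,j]\notin Z$, or $\infty$ if there is none. The sets $F_j=\{x:h(x)>j\}$ are subspaces, and $F_0\supseteq F_1\supseteq\cdots$. With all times referring to $u$, define

$$A=\{s\text{ is }B\text{-stale}:\ s+h(x_s)=t\},$$
$$G=\{\sigma<\tau\text{ is fresh}:\ \sigma+h(x_\sigma)\le t-B\}.$$

We claim that $|A|\le|G|$ for every $u$ and $v$. Let $s\in A$. Since $x_s\in Z$, we have $t-s\ge1$, and $x_s\in F_{t-s-1}\setminus F_{t-s}$. Expand $x_s$ in the vectors $x_\sigma$ with $\sigma\le s-B$ fresh. Write the expansion as $x_s=g_s+y_s$, where $g_s$ collects the terms with $\sigma\in G$. Every other term has

$$h(x_\sigma)>t-B-\sigma\ge t-s.$$

Hence $y_s\in F_{t-s}$, and so $g_s\in F_{t-s-1}\setminus F_{t-s}$. The vectors $g_s$, $s\in A$, thus lie in different layers of a chain of subspaces, which makes them linearly independent. They all belong to $\operatorname{span}\{x_\sigma:\sigma\in G\}$, and the claim follows.

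Now take expectations. Whether $s$ is $B$-stale depends only on $u(0,s]$. Splicing at $s$ gives

$$\Pr[s\in A]=\Pr[s\text{ is }B\text{-stale and }\tau=t],$$

so $\mathbb E|A|=\mathbb E[Y_B\mathbf 1_{\tau=t}]$. Splicing at $\sigma_i$ gives $\Pr[\sigma_i\in G]=\Pr[\sigma_i<\tau\le t-B]$. Summing over $i\le N$ yields $\mathbb E|G|\le N\Pr[\tau\le t-B]$. ∎

The corresponding statement for weak errors is simpler.

**Lemma 2.** For all $t\ge0$, $\ w(t)\le(N+1)\,\mathsf{wk}(t)$.

*Proof.* Let $v$ be as above and put $D=\sum_{r=0}^tw(r)$. By splicing, the set

$$C=\{s\in\{0,\dots,t\}:\ x_s\cdot v(0,t-s]\notin Z\}$$

has expected size $(t+1)w(t)$. Its elements with $x_s\notin Z$ contribute at most $D$ to the expectation.

For each other $s\in C$, linearity gives a fresh $\sigma_i\le s$ with $x_{\sigma_i}\cdot v(0,t-s]\notin Z$. The map $s\mapsto(i,t-s)$ is an injection into

$$\{(i,j):\ \sigma_i+j\le t,\ \ x_{\sigma_i}\cdot v(0,j]\notin Z\}.$$

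By splicing at $\sigma_i$, the expected number of such pairs with a given $i$ equals the expected number of mismatches in $[\sigma_i,t]$, which is at most $D$. Thus $(t+1)w(t)\le(N+1)D$. ∎

## 5 Comparing Accuracy Evaluation Policies

### 5.1 Problem definition

The factor $L+1$ in (1) grows with the test length. We seek the best replacements that depend only on $N$. We also seek the best bound on an error at length $T$ in terms of the same error at length $L$. All bounds must hold for every distribution of input symbols.

### 5.2 Properties of the policies

**Theorem 1 (Probabilistic Moore theorem).** For all $t\ge1$,
$$t\Pr[\tau=t]\le N\Pr[\tau\le t].$$

*Proof.* Take $B=0$ in Lemma 1. ∎

If $t$ is the least value that $\tau$ takes with positive probability, the two probabilities are equal, so $t\le N$. This is Moore's bound.

**Theorem 2 (Strong versus medium).** For all $L\ge 0$,
$$\mathsf{str}(L)\le(N+1)\,\mathsf{med}(L).$$

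*Proof.* Summation by parts and Theorem 1 give

$$(L+1)\,\mathsf{str}(L)-\sum_{t=0}^L\mathsf{str}(t)=\sum_{t=1}^Lt\Pr[\tau=t]\le N\sum_{t=0}^L\mathsf{str}(t).$$

Rearrange and divide by $L+1$. ∎

No such bound relates medium to weak error in general. Compare the constant machine $0$ with a machine that outputs $1$ initially and $0$ afterwards. Here $N=1$ and $\mathsf{med}(L)=1$, while $\mathsf{wk}(L)=1/(L+1)$, so (1) is tight. The second machine recovers from its mistake by forgetting it, which a reversible machine cannot do.

**Theorem 3 (Medium versus weak).** For a reversible comparator and all $L\ge0$,
$$\mathsf{med}(L)\le(N+1)\,\mathsf{wk}(L).$$

*Proof.* Fix $x\notin Z$ and $r\ge0$. Let $D$ be the expected number of $j\in\{0,\dots,r\}$ with $x\cdot u(0,j]\notin Z$. We first show that $D\ge(r+1)/(N+1)$.

Say that $s$ *covers* $s'\ge s$ if $x\cdot u(s,s']\notin Z$. Every time covers itself. Scan $0,\dots,r$ in order, selecting each time that no previously selected time covers. Let the selected times be $s_1<\dots<s_m$.

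The vectors $z_i=x\cdot u(s_i,s_m]$, $i<m$, lie in $Z$. Suppose that $\sum_{i\le j}c_iz_i=0$ with $j<m$ and $c_j\ne0$. Inverting the action of $u(s_j,s_m]$ gives

$$c_jx=-\sum_{i<j}c_i\,x\cdot u(s_i,s_j]\in Z,$$

a contradiction. So the $z_i$ are independent, and $m\le N+1$.

Each selected time is a stopping time, and therefore covers at most $D$ times in $\{0,\dots,r\}$ in expectation. All $r+1$ times are covered, so $(N+1)D\ge r+1$.

Now condition on $\tau=t\le L$ and on $u(0,t]$, and apply this bound with $x=x_t$ and $r=L-t$. The conditional weak error is at least $\frac{L-t+1}{(N+1)(L+1)}$. The conditional medium error is exactly $\frac{L-t+1}{L+1}$. ∎

We next show that all three errors obey the same growth law, with or without reversibility.

**Theorem 4 (Change of test length).** For $\mathsf{err}\in\{\mathsf{str},\mathsf{med},\mathsf{wk}\}$ and $N\le L\le T$,
$$\mathsf{err}(T)\le\frac{\binom TN}{\binom LN}\,\mathsf{err}(L).$$

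*Proof.* For $t>N$ we have $\binom tN/\binom{t-1}N=t/(t-N)$, so it suffices to prove

$$(t-N)\,\mathsf{err}(t)\le t\,\mathsf{err}(t-1).\tag{2}$$

For $\mathsf{str}$ this is Theorem 1. For $\mathsf{med}$, substitute $\mathsf{str}(t)=(t+1)\mathsf{med}(t)-t\,\mathsf{med}(t-1)$ into Theorem 2. For $\mathsf{wk}$, substitute $w(t)=(t+1)\mathsf{wk}(t)-t\,\mathsf{wk}(t-1)$ into Lemma 2. ∎

By (2), $N$ may be replaced by any integer between $N$ and $L$.

The strong case says how well mistakes can be postponed. Given that a test of length $T\ge N\ge1$ fails, its first mismatch is stochastically no later than the largest of $N$ distinct positions drawn uniformly from $\{1,\dots,T\}$.

### 5.3 Optimality

**Theorem 5 (Optimality).**

(a) For all $n_1,n_2\ge1$ and $2\le o\le n_1+n_2$, there is a pair of machines over $I=\{a,b\}$ with these parameters and the following property. As $\Pr[a]\to0$, the ratios in Theorems 2 and 4 tend to the stated bounds, for all $N\le L\le T$ and all three policies.

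(b) For every $N\ge1$, there is a pair of reversible machines with $n_1+n_2-o=N$ that attains equality in Theorem 3 whenever $N+1$ divides $L+1$.

*Proof.* (a) The symbol $b$ fixes every state. Under $a$, the machine $M_1$ follows a path of $n_1$ states ending in a self-loop, and $M_2$ follows a cycle of $n_2$ states. Let $e_j$ be the pair reached on $a^j$, viewed as an edge on $Q$.

The edges $e_{n_1-1},\dots,e_{n_1+n_2-2}$ join the last state of $M_1$ to every state of $M_2$. The edges $e_0,\dots,e_{n_1-2}$ attach the other states of $M_1$ as leaves. Together they form a spanning tree. Hence the forest $\{e_0,\dots,e_{N-1}\}$ has $o$ components, and $e_N$ joins two of them. Give each component its own output. The first mismatch then occurs exactly when $N$ symbols $a$ have been read.

Let $\pi=\Pr[a]\to0$ with $t$ fixed. Both $\mathsf{str}(t)$ and $w(t)$ equal $\binom tN\pi^N+O(\pi^{N+1})$. Since $\sum_{j\le t}\binom jN=\frac{t+1}{N+1}\binom tN$, both $\mathsf{med}(t)$ and $\mathsf{wk}(t)$ equal $\frac1{N+1}\binom tN\pi^N+O(\pi^{N+1})$. Taking ratios proves the claim.

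(b) Compare the constant machine $0$ with a cycle of $N+1$ states that advances on every input and outputs $1$ in its initial state and $0$ elsewhere. Then $\mathsf{med}(L)=1$ and $\mathsf{wk}(L)=1/(N+1)$. ∎

The machines in (a) have error zero at every length below $N$. So the condition $L\ge N$ in Theorem 4 is necessary.

### 5.4 Sample complexity analysis

Suppose a learner receives independent random traces of input length $L$ from a target with at most $n\ge2$ states, and is tested at length $T$. Assume $|I|,|O|\ge2$ and $2n-2\le L\le T$, and put

$$R=\binom T{2n-2}\Big/\binom L{2n-2}.$$

**Theorem 6 (Number of training traces).**

(a) Suppose the number of traces is at least $\frac R\varepsilon\big(n|I|\ln n+n\ln|O|+\ln\frac1\eta\big)$. Then, with probability at least $1-\eta$, every consistent machine with at most $n$ states has $\mathsf{str}(T)\le\varepsilon$.

(b) Fix $n,L,T$. Any learner that achieves $\mathsf{str}(T)\le\varepsilon$ with probability at least $3/4$, for every target and symbol distribution, needs at least $(1-o(1))R/(6\varepsilon)$ traces as $\varepsilon\to0$.

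*Proof.* (a) An inequivalent pair uses at least two outputs, so it has $N\le2n-2$. By Theorem 4, a machine with $\mathsf{str}(T)>\varepsilon$ has $\mathsf{str}(L)>\varepsilon/R$. It is consistent with $m$ traces with probability at most $e^{-m\varepsilon/R}$. As in [2], take a union bound over the at most $n^{n|I|}|O|^n$ behaviors.

(b) Use the two machines of Theorem 5(a) with $n_1=n_2=n$ and $o=2$. Choose $\pi$ so that their mutual strong error at length $T$ is $3\varepsilon$. At length $L$ it is then $\gamma=(1+o(1))3\varepsilon/R$. Strong error satisfies the triangle inequality, so no hypothesis succeeds for both targets.

Run the learner on both targets with the same $m$ input words and the same random choices. The two training sets coincide with probability at least $1-m\gamma$, and in that case one of the runs fails. Hence $1-m\gamma\le\frac14+\frac14$, that is, $m\ge1/(2\gamma)$. ∎

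Part (a) concerns data only. It does not give an efficient way to find a consistent machine with $n$ states.

## 6 Uniform Inputs

The extremal machines of Theorem 5(a) use a rare symbol, and for them doubling the length costs a factor of at least $2^N$ in the limit. We now show that the cost is smaller for long uniform inputs over a fixed alphabet of size $k\ge2$. In this section $n=n_1+n_2$, and logarithms written $\log$ are to base 2.

Let $P$ be the transition matrix on $Q$ under a uniform symbol. For $0<\theta\le\frac12$ define

$$\omega(p)=\theta\sum_{j\ge0}(1-\theta)^jP^j(p,p),\qquad W=2+\frac{3n\ln(2k)}{\ln(1/\theta)}.$$

**Lemma 3.**

(a) If $U$ consists of all transient states and at most two closed communicating classes, then $\sum_{p\in U}\omega(p)\le W$.

(b) If $\theta B\ge1$, then a state $p$ is visited more than $4B\omega(p)$ times in $B$ given consecutive times with probability at most $e^{-\theta B}$.

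*Proof.* (a) A path from $p\in U$ back to $p$ stays in $U$. So the sum equals $\sum_\xi\theta/(1-(1-\theta)\xi)$, taken over the eigenvalues of the principal submatrix $P_U$ with multiplicity. As $|\xi|\le1$, each term has modulus at most $1$. The eigenvalue $1$ occurs at most twice.

The product of the numbers $k(1-\xi)$ with $\xi\ne1$ is a nonzero integer. Indeed, up to sign it is a coefficient of the characteristic polynomial of the integer matrix $k(\mathrm{Id}-P_U)$. If $j$ of these eigenvalues satisfy $|1-\xi|\le2\sqrt\theta$, it follows that $1\le(2k)^n\theta^{j/2}$. Thus $j\le2n\ln(2k)/\ln(1/\theta)$.

Every remaining eigenvalue has $|1-(1-\theta)\xi|\ge\sqrt\theta$, and contributes at most $\sqrt\theta\le1/\ln(1/\theta)$. Adding the three contributions proves (a).

(b) Let $\rho$ be the return time to $p$. The renewal identity gives $\mathbb E(1-\theta)^\rho=1-\theta/\omega(p)$. Put $r=\lceil3B\omega(p)\rceil$. Since $B\omega(p)\ge B\theta\ge1$, we have $r\le4B\omega(p)$. The event therefore requires $r$ successive return times, starting at the first visit in the window, to sum to at most $B$. By Markov's inequality this has probability at most

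$$(1-\theta)^{-B}\big(1-\theta/\omega(p)\big)^r\le e^{2\theta B-3\theta B}.\qquad∎$$

Divide time into blocks $J_j=\{jB,\dots,(j+1)B-1\}$. Call $u$ *regular* if, in each block meeting $[0,2L]$, each state $p$ is visited at most $4B\omega(p)$ times. The next proof uses the size-doubling argument familiar from union-find.

**Lemma 4.** Let $g>1$. If $u$ is regular and $\tau\le2L$, then the number of times $s<\tau$ that are not $B$-stale is at most
$$B\,\big(2n/g+8W\lceil\log g\rceil\big).$$

*Proof.* Let $\sim_j$ be the equivalence on $Q$ generated by the pairs visited in $J_0,\dots,J_j$, and let it be equality for $j<0$. If $s\in J_j$, $s<\tau$ and $p_s\sim_{j-2}q_s$, then $s$ is $B$-stale. So every time $s\in J_j$ that we must count joins two $\sim_{j-2}$-classes inside one $\sim_j$-class.

Call a class *large* if it has at least $g$ states. Consider the blocks of one parity. Along the corresponding chain of equivalences, at most $n/g$ large classes are formed entirely from small ones, because such classes are pairwise disjoint. Hence at most $n/g$ steps of the chain join two large classes. The corresponding blocks contain at most $Bn/g$ times.

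In any other block $J_j$, charge a counted time to the state of its pair whose $\sim_{j-2}$-class is smaller, breaking ties arbitrarily. That class has fewer than $g$ states and at least doubles in this step. So a state $p$ is charged in at most $\lceil\log g\rceil$ blocks, and at most $4B\omega(p)$ times in each.

Each run enters at most one closed communicating class, so Lemma 3(a) bounds the total charge by $4BW\lceil\log g\rceil$. Adding the two parities completes the proof. ∎

**Theorem 7 (Doubling under uniform inputs).** For each $k\ge2$ there is a constant $c_k$ such that, whenever $n^3\le L\le2^n$,
$$\mathsf{str}(2L)\le 2^{\,c_k\,n(\log\log L)^2/\log L}\ \mathsf{str}(L).$$

*Proof.* We may assume that $n$ is large in terms of $k$, since Theorem 4 handles the finitely many other pairs $(n,L)$. We may also assume that the machines are inequivalent. Then $\mathsf{str}(L)\ge k^{-n}$ by Moore's bound. Put

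$$\ell=\log L,\qquad \theta=L^{-1/4},\qquad K=\big\lceil2n/\ell+8W\lceil\log\ell\rceil\big\rceil,\qquad B=\lfloor L/(2K)\rfloor.$$

Since $3\log n\le\ell\le n$, we have $K=O_k(n\log\ell/\ell)$, and $K\le n$ for large $n$. Hence $B\ge L/(4K)$ and $\theta B\ge n^{5/4}/4$. At most $9n$ blocks meet $[0,2L]$, so by Lemma 3(b),

$$\Pr[u\text{ is not regular}]\le9n^2e^{-n^{5/4}/4}\le k^{-n}\le\mathsf{str}(L).$$

Let $L\le t_0<2L$ and $t_1=\min(t_0+B,2L)$. If $u$ is regular and $\tau=t\in(t_0,t_1]$, then Lemma 4 with $g=\ell$ gives $Y_B\ge t-KB\ge L/2$. By Lemma 1,

$$\tfrac L2\Pr[\tau=t,\ u\text{ regular}]\le n\,\mathsf{str}(t-B)\le n\,\mathsf{str}(t_0).$$

Summing over $t$ and adding the irregular words, we obtain

$$\mathsf{str}(t_1)\le(2+2nB/L)\,\mathsf{str}(t_0)\le(2+\ell)\,\mathsf{str}(t_0).$$

At most $4K$ such steps lead from $L$ to $2L$. Therefore $\mathsf{str}(2L)\le(2+\ell)^{4K}\mathsf{str}(L)$, which is the stated bound. ∎

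The factor $n/\log L$ in the exponent is necessary, because a rare symbol can be simulated by a rare word. Let $m=\lceil\log_k4L\rceil$ and suppose $d=\lfloor(n-2)/(2m)\rfloor\ge1$. A machine with $2md+1$ states can cut its input into pieces of length $m$, and change its output from $0$ to $1$ after $d$ pieces equal to $a^m$. Compare it with the constant machine $0$, and put $r=\lfloor L/m\rfloor$ and $\pi=k^{-m}$. Then

$$\mathsf{str}(2L)\ge\binom{2r}d\pi^d(1-\pi)^{2r}\ge2^{d-1}\binom rd\pi^d\ge2^{d-1}\,\mathsf{str}(L)>0.$$

## 7 Conclusion & Future Work

The number $N=n_1+n_2-o$, which bounds the length of a shortest distinguishing word, also controls accuracy on random tests. Strong and medium error differ by a factor of at most $N+1$. The same holds for medium and weak error when the machines are reversible. From length $N$ on, none of the three errors grows faster than $\binom LN$. These bounds are exact.

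Three questions remain open: (1) whether the factor $(\log\log L)^2$ can be removed from Theorem 7; (2) whether Theorem 2 also improves for long uniform inputs; and (3) whether the Aldous–Shepp lower bound on the variance of a hitting time [1] has an analogue for $\tau$, with $N$ in place of the size of the product machine.
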